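# Optimal Synchronization Overhead in Attention–FFN Disaggregated LLM Serving under Bounded Token Deferral

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention–FFN disaggregation (AFD) runs the two stages of LLM decoding on separate devices. When the stages are balanced, fluctuations of the Attention load cost throughput. With $B$ slots per worker and finite load variance, the analysis of Song et al. gives an overhead of order $\sqrt B$ slots if every request advances at every step. We determine how far a scheduler can reduce this overhead by deferring tokens, while slowing no request by more than a fixed factor $s>1$.

We fix the number of workers and let $B\to\infty$. Requests are i.i.d. and nonconstant, have aperiodic decode lengths, and are admitted before they are seen. If decode lengths have tail index $\alpha>2$ and prompts are no heavier, the optimal overhead is $B^{e(\alpha)+o(1)}$, where

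$$
e(\alpha)=\frac1{\alpha-1}\ \ (2<\alpha\le3),\qquad \frac{2}{\alpha^2-3\alpha+4}\ \ (3\le\alpha\le4),\qquad \frac{\alpha-3}{2\alpha-4}\ \ (\alpha\ge4).
$$

The exponent is not monotone and is smallest at $\alpha=4$. For every $\alpha\ne3$ our bounds match up to constants. For bounded lengths, the order $\sqrt B$ cannot be improved. For geometric decode lengths with independent light-tailed prompts, the optimum is $\Theta(\sqrt{B/\log B})$, or $\Theta(\sqrt{B\log\log B}/\log B)$ if lengths are revealed at admission. The lower bounds allow free migration of KV caches. The matching policies use no migration and no coordination between workers.

## 1 Introduction

Large language model decoding alternates between two kinds of work. Attention reads a KV cache that grows with each request, while the feed-forward network (FFN) keeps no state and benefits from large batches. AFD systems [2, 3] place the two on different devices, with $r$ Attention workers feeding one FFN server.

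Song et al. [1] analyze how to choose $r$. They compute the stationary mean load $\theta$ of a slot and derive a mean-field rule from it. They also show that the slowest of $r$ workers, each holding $B$ requests, exceeds the mean load $B\theta$ by order $\sqrt B$. For decode lengths with tail index $2<\alpha<3$, their appendix gives the larger order $B^{1/(\alpha-1)}$. These results describe one policy, which refills every slot immediately and advances every request at every step.

Other work reduces the differences between workers. Chen et al. [4] jointly select and route waiting prompts. For geometric decode lengths and bounded prompts, in their scaling regime, they reduce imbalance by a factor of order at least $\sqrt{B\log r}$. Bu et al. [5] implement this approach, and NanoCP [6] spreads long KV caches across workers. In AFD, however, equal worker loads are not enough. When the common load is high the FFN waits, and when it is low the Attention workers wait. Liu et al. [7] make the related observation that AFD cannot reclaim the time freed by a smaller batch.

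A scheduler can also move load in time, by leaving a resident request out of a step. Kairos [8] does this when a request has slack in its time per output token (TPOT). Deferral has a price, because the deferred request holds its slot and its work must be done later. We know of no earlier bounds on what deferral can achieve in this model. Our contributions are as follows.

**(i) Lower bounds for all policies in the model.** We prove two bounds, one from short time windows and one from long ones. They allow arbitrary deferral within the slowdown limit, empty slots, and free migration.

**(ii) A matching policy.** Each worker adjusts one scalar that sets how far its oldest requests lag behind schedule. For any fixed $m$, the policy can be made to defer each request at most once in $m$ consecutive steps.

**(iii) The optimal overhead.** Table 1 gives the result. Deferral gains a power of $B$ for every finite tail index above 3, a logarithmic factor for geometric lengths, and at most a constant factor for bounded lengths or $2<\alpha<3$.

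| Workload | Policy of [1] | Optimal overhead |
|---|---|---|
| Bounded | $\Theta(\sqrt B)$ | $\Theta(\sqrt B)$ |
| Geometric, lengths hidden | $\Theta(\sqrt B)$ | $\Theta\big(\sqrt{B/\log B}\big)$ |
| Geometric, lengths revealed | $\Theta(\sqrt B)$ | $\Theta\big(\sqrt{B\log\log B}/\log B\big)$ |
| Power law, $\alpha\ge4$ | $\Theta(\sqrt B)$ | $\Theta\big(B^{\frac{\alpha-3}{2\alpha-4}}(\log B)^{\frac{\alpha-1}{2\alpha-4}}\big)$ |
| Power law, $3<\alpha<4$ | $\Theta(\sqrt B)$ | $\Theta\big(B^{2/(\alpha^2-3\alpha+4)}\big)$ |
| Power law, $\alpha=3$ | $O(\sqrt{B\log B})$ | $\Omega(\sqrt{B/\log B})$ and $O(\sqrt{B\log B})$ |
| Power law, $2<\alpha<3$ | $\Theta(B^{1/(\alpha-1)})$ | $\Theta(B^{1/(\alpha-1)})$ |

*Table 1: Overhead in slots per worker, under the assumptions of Section 3, for fixed $r$ and $s$. Outside the geometric rows, the bounds hold whether or not decode lengths are revealed at admission.*

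## 2 Background on Deferral and Storage

A deferred request keeps its KV cache but does not read it during that step. Deferring one long request therefore removes much more than an average slot's load, at the cost of one output token. The postponed work acts as a store, which is filled when the load is high and emptied when it is low.

This view of deferrable demand as a battery comes from power systems; see Madjidian, Roozbehani and Dahleh [9]. Overflow of a finite store is the subject of Moran's dam model [10], and under heavy tails it is driven by single large inputs [11]. It is also known that heavy tails can help a scheduler, as they do for SRPT in heavy traffic [12]. We use these ideas. In our setting the same requests create both the fluctuation and the store, and the capacity of the store must be paid for in slots.

## 3 Mathematical Model

A bundle has a fixed integer number $r\ge1$ of Attention workers, each with $B$ slots. Write $N=rB$. Steps are numbered $t=0,1,\dots$, and the bundle starts empty.

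### 3.1 Workload Characterization

**Request lengths.** An infinite queue holds i.i.d. requests $(P_i,D_i)$ with integer prompt lengths $P_i\ge0$ and decode lengths $D_i\ge1$. Token $j\in\{0,\dots,D-1\}$ of a request has load $P+j$. Define

$$
\Lambda=P+D,\qquad V=DP+\tfrac12D(D-1),\qquad \mu=\mathbb ED,\qquad \theta=\mathbb EV/\mu .
$$

Thus $V$ is the total work of a request, and $\theta$ is the statistic of [1]. Throughout, we assume that $\mathbb E\Lambda^2<\infty$, that $(P,D)$ is not almost surely constant, and that the support of $D$ has greatest common divisor 1.

**Workload classes.** A workload is

- *bounded* if $\Lambda$ is bounded;
- *geometric* if $D\sim\mathrm{Geom}(p)$ with $0<p<1$, $P$ is independent of $D$, and $\mathbb Ee^{\varepsilon P}<\infty$ for some $\varepsilon>0$;
- a *power law* of index $\alpha>2$ if $cx^{-\alpha}\le\mathbb P(D>x)\le\mathbb P(\Lambda>x)\le Cx^{-\alpha}$ for $x\ge1$. Here $P$ and $D$ may be dependent.

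We write $\Psi(y)=\mathbb E[\Lambda^2;\Lambda>y]$ and $M_j(z)=\mathbb E\min(\Lambda,z)^j$. Under a power law, $\Psi(y)=O(y^{2-\alpha})$, and $M_j(z)$ is $O(1)$, $O(\log z)$ or $O(z^{j-\alpha})$ according as $j<\alpha$, $j=\alpha$ or $j>\alpha$.

### 3.2 Scheduling Policies

At each step a policy, possibly randomized, does three things.

1. It admits requests in queue order to some of the free slots. It decides to admit request $i$ before seeing anything about requests $i,i+1,\dots$.
2. It may move residents between workers at no cost, keeping at most $B$ on each.
3. It chooses which residents emit their next token. The others are *deferred*. A request leaves after its last token.

The slowdown limit requires that request $i$ be resident for at most $sD_i$ steps, where $s>1$ is fixed. A *clairvoyant* policy sees $(P_i,D_i)$ on admission. A *blind* policy sees $P_i$ on admission and learns $D_i$ on completion.

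### 3.3 Optimization Objective

Let $N_t$ be the number of tokens emitted at step $t$. Let $T_t$ be their total load and $W_t$ the largest load on one worker. For a process $Z_t$, write $\langle Z\rangle=\limsup_n n^{-1}\sum_{t<n}\mathbb EZ_t$. The *overhead* of a policy is

$$
\Delta=\Big\langle \frac{(W_t-B\theta)_+}{\theta}+\frac{N-N_t}{r}\Big\rangle. \tag{1}
$$

**Relation to throughput.** In [1] the cycle time is $\tau_t=\max\{\alpha_AW_t+\beta_A,\ t_C,\ t_F\}$, where the communication and FFN times are increasing affine functions of the batch size. Call the bundle *balanced* if

$$
\alpha_AB\theta+\beta_A=\max\{t_C(N),t_F(N)\}=:\tau_0 .
$$

This is the first candidate ratio in the mean-field rule of [1].

Put $f_A=\alpha_AB\theta/\tau_0$. If batches are padded to size $N$, put $f_F=0$. If $t_C$ and $t_F$ are evaluated at $N_t$, let $f_F$ be the fraction of $\tau_0$ that is proportional to batch size in a stage attaining the maximum above. Throughput per instance is $\mathrm{Thr}=\liminf_n\sum_{t<n}\mathbb EN_t\big/\big((r+1)\sum_{t<n}\mathbb E\tau_t\big)$, and its mean-field value is $\mathrm{Thr}_{\rm mf}=N/((r+1)\tau_0)$.

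**Proposition 3.1 (Throughput gap).** *In a balanced bundle with $f_F<1$, every policy satisfies*

$$
\frac{\min(f_A,1-f_F)}4\,\min\Big(1,\frac\Delta B\Big)\ \le\ 1-\frac{\mathrm{Thr}}{\mathrm{Thr}_{\rm mf}}\ \le\ \frac{\Delta}{(1-f_F)B}.
$$

The proof is in Appendix A.1. Provided $f_A$ and $1-f_F$ stay bounded away from zero, the optimal relative throughput gap has the order of the optimal $\Delta/B$. The results below concern (1) and do not involve the latency coefficients.

## 4 Analysis and Optimal Overhead

Positive constants $c,C$ may depend on $r$, $s$, the workload and the parameter $m$ of Section 4.3. They do not depend on $B$, and in the lower bounds they do not depend on the policy. We take $B$ sufficiently large throughout.

### 4.1 Conservation Laws

In Sections 4.1 and 4.2, fix a policy and a finite number $k\ge\max(1,r\Delta)$. Since $W_t\ge T_t/r$,

$$
\big\langle (T_t-N\theta)_+/\theta+N-N_t\big\rangle\le k. \tag{2}
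$$

The lower bounds use the overhead only through (2), so the placement of requests plays no part in them. Let $a_t$ be the number of admissions at step $t$.

**Lemma 4.1 (Conservation).**

*(a) For every function $f\ge0$, $\big\langle\sum_{i\text{ resident}}f(P_i,D_i)\big\rangle\le sN\,\mathbb E[Df(P,D)]$.*

*(b) $\langle(N\theta-T_t)_+\rangle\le\theta k$.*

*(c) $\langle|a_t-N/\mu|\rangle\le C(k+\sqrt N)$.*

The proof is in Appendix A.2. Part (c) says that an efficient policy must admit requests at a nearly constant rate.

### 4.2 Lower Bounds

The first bound limits how much load a policy can remove within a few steps.

**Lemma 4.2 (Short windows).** *For all $y\ge1$ and $1\le\lambda\le N^{1/4}$,*

$$
c\sqrt N\le\frac{ky+N\Psi(y)}{\lambda}+k\,e^{C\lambda^2}. \tag{3}
$$

The second limits how much work it can postpone over a long window.

**Lemma 4.3 (Long windows).** *Suppose $k=o(N)$.*

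*(a) Under a power law with $2<\alpha<4$, let $z=AN^{1/(\alpha-1)}$ for a sufficiently large constant $A$. For every $y\ge0$,*

$$
k\ge cN\,Q^{1-\alpha/2},\qquad Q=z^2+(k+\sqrt N)M_3(z)+ky^2+N\,\mathbb E[\Lambda^3;y<\Lambda\le z].
$$

*(b) For a geometric workload and a blind policy, $k\ge cN/Q$ with $Q=\sqrt N+k\log N$.*

The proofs are in Appendices A.3 and A.4.

### 4.3 The Deferral Policy

Each worker runs the following policy independently.

**Parameters.** Fix an integer $m\ge2$ with $m/(m-1)\le s$. The policy uses an age threshold $y$, a band width $h\le y$, and a load cutoff $\ell$. Both $y$ and $h$ are positive multiples of $2m$.

A request is *eligible* if $P\le c_1y$. Under a power law, choose the constant $c_1$ so that $\mathbb P(P>c_1y)\le\frac12\mathbb P(D\ge2y)$ for all $y\ge1$. For geometric workloads take $c_1=1$. In the clairvoyant geometric case only, eligibility also requires $D\ge2y$. Put

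$$
q=\mathbb P(\text{eligible},\,D>y),\qquad k=Bqh .
$$

The parameters are as follows, with $A$ a sufficiently large constant and $y$ rounded to a multiple of $2m$.

| Workload | $h$ | $\ell$ | $y$ |
|---|---|---|---|
| $3<\alpha<4$ | $y$ | $y^{(\alpha-1)/(\alpha-2)}$ | $(B/A)^{(\alpha-2)/(\alpha^2-3\alpha+4)}$ |
| $\alpha\ge4$ | $y$ | $y^{(\alpha-1)/(\alpha-2)}$ | $\big(B/(A^2\log B)\big)^{1/(2\alpha-4)}$ |
| Geometric, blind | $2m$ | $\log^2B$ | largest with $k\ge\sqrt{B/\log B}$ |
| Geometric, clairvoyant | $y$ | $\log^2B$ | largest with $k\ge A\sqrt{B\log\log B}/\log B$ |

**A family of schedules.** The *age* $w$ of a request is the number of steps since its admission. For $x\in[0,1]$, define

$$
\psi(w,x)=\frac{\min\{(w-y)_+,h\}}{2m}+\frac{x}{4m}\big(\min\{w-y,\ y+h-w\}\big)_+ .
$$

Give each request an independent mark $\omega$, uniform on $[0,1)$. Let

$$
d(w,x)=\min\{D,\ w-\lfloor\psi(w,x)+\omega\rfloor\}
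$$

for an eligible request, and $d(w,x)=\min\{D,w\}$ for any other. The worker maintains a number $x_t$, with $x_0=0$. At the start of step $t$, a request of age $w$ has emitted exactly $d(w,x_t)$ tokens.

**Control.** Call a token *counted* if its load is at most $\ell$. The choice of $x_{t+1}$ determines which requests advance at step $t$. The worker chooses the smallest

$$
x_{t+1}\in[x_t-2/h,\ x_t+2/h]\cap[0,1]
$$

for which the counted load of the step is at most $B\theta$. If there is none, it chooses the right endpoint. Given eligibility, this rule uses only the ages, marks and current loads of unfinished requests.

**Admission.** A slot is refilled exactly

$$
D'=D+\frac h{2m}\mathbf 1\{\text{eligible},\,D>y\}
$$

steps after its previous admission, even if the request finished sooner. This makes admission times independent of the control.

**Proposition 4.4 (Policy guarantee).** *In each of the four cases above, the policy is well defined, meets the slowdown limit, and has $\Delta=O(k)$. It defers each request at most once in any $m$ consecutive steps.*

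The proof is in Appendix A.5.

### 4.4 Optimal Overhead

**Theorem 4.5 (Optimal overhead).** *Fix $r\ge1$, $s>1$ and a workload in one of the classes of Section 3.1, and let $B\to\infty$. For bounded and power-law workloads, the infimum of $\Delta$ over blind policies and the infimum over clairvoyant policies both satisfy the last column of Table 1. For geometric workloads, these infima are respectively*

$$
\Theta\big(\sqrt{B/\log B}\big)\qquad\text{and}\qquad\Theta\big(\sqrt{B\log\log B}/\log B\big).
$$

Appendix A.6 derives the theorem from the preceding statements.

The exponents have an informal explanation. The $k$ oldest requests on a worker have lengths near $y$, where $k\approx By^{1-\alpha}$. Slowing them can remove load $ky$ from one step and can store work $ky^2$. The first quantity must cover fluctuations of size $\sqrt{B\log B}$, and this constraint binds for $\alpha\ge4$. The second must hold the work $\ell^2$ of one request, where $\ell$ is the length beyond which requests contribute average load only $B\ell^{2-\alpha}\approx k$. This constraint binds for $3<\alpha<4$.

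**Remark 4.6 (Scope).** At $\alpha=3$ the exponent is determined, but the bounds differ by a factor $\log B$. We do not determine the constants or their dependence on $r$ and $s$. The lower bounds do not cover policies that inspect waiting requests and choose among them, as in [4]. Capacity is measured in slots, as in [1]. A context cap that stays fixed as $B\to\infty$ puts a workload in the bounded class.

## Appendix A: Supplementary Materials for Sections 3 and 4

We use three standard tools.

**Wiener's lemma.** If a power series has absolutely summable coefficients and no zero in the closed unit disk, its reciprocal also has absolutely summable coefficients. Its use in renewal theory goes back to [13].

**Concentration** [14, Chapter 2]. Let $Z$ be a sum of independent centered terms, each at most $b$ in absolute value, with total variance at most $\sigma^2$. The inequalities of Bernstein and Bennett give, for $x>0$,

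$$
\mathbb P(|Z|\ge x)\le2\exp\Big(-\frac{x^2}{2\sigma^2+2bx/3}\Big),\qquad \mathbb P(|Z|\ge x)\le2\Big(\frac{e\sigma^2}{bx}\Big)^{x/b}.
$$

**Stationary averaging.** Suppose a slot runs i.i.d. cycles from time 0, with aperiodic cycle length of finite mean $\mu'$. Its state is the current request and its age $w$. The law of this state at time $t$ has density $\mu'\,\mathbb P(\text{a cycle starts at }t-w)$ with respect to the stationary law. The density is at most $\mu'$ and tends to 1 by the renewal theorem [13]. For finitely many independent slots, dominated convergence therefore lets us compute $\langle\cdot\rangle$ as a stationary expectation.

### A.1 Proof of Proposition 3.1

Let $u_t=W_t/(B\theta)-1$, $v_t=1-N_t/N$ and $l_t=\tau_t/\tau_0-1+v_t$. We have

$$
\max\{1+f_Au_t,\ 1-f_Fv_t\}\le\tau_t/\tau_0\le1+(u_t)_+ .
$$

Hence $\max\{f_A(u_t)_+,(1-f_F)v_t\}\le l_t\le(u_t)_++v_t$.

Let bars denote expected averages over the first $n$ steps. The relative throughput gap over these steps is $\bar l/(\bar\tau/\tau_0)$, and $1-f_F\le\bar\tau/\tau_0\le1+\bar l$. The gap thus lies between $\frac12\min(1,\bar l)$ and $\bar l/(1-f_F)$. Take the upper limit and use $\langle u_++v\rangle=\Delta/B$. ∎

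### A.2 Proof of Lemma 4.1

Let $t_i$ be the admission step of request $i$. It is determined by requests $1,\dots,i-1$ and the policy's randomness.

**Part (a).** At most $Nn$ requests are admitted before step $n$, and request $i$ stays at most $sD_i$ steps. The total over the first $n$ steps is therefore at most $\sum_{i\le Nn}sD_if(P_i,D_i)$.

**Part (b).** Let $I_n$ be the number admitted before step $n$. Independence of $t_i$ and request $i$ gives $\sum_{t<n}\mathbb EN_t\le\mu\,\mathbb EI_n$. A request with $D_i\le j$ and $t_i\le n-sj$ finishes before step $n$, so

$$
\sum_{t<n}\mathbb ET_t\ge\mathbb E[V;D\le j]\,\big(\mathbb EI_n-N\lceil sj\rceil\big).
$$

Letting $n\to\infty$ and then $j\to\infty$ gives $\langle\theta N_t-T_t\rangle\le0$. Now apply (2) to the identity

$$
(N\theta-T_t)_+=(T_t-N\theta)_++\theta(N-N_t)+(\theta N_t-T_t).
$$

**Part (c).** Define a *shadow system* with the same admission times and no deferrals. Let $N_t^\circ$ and $T_t^\circ$ be its token count and load, and put $e_t=N-N_t^\circ$.

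A request present in the shadow is also resident in the real system, so $e_t\ge0$. By any time, the shadow has emitted at least as many tokens as the real system, so $\langle e\rangle\le k$.

With $S(u)=\mathbb P(D>u)$, we have

$$
N-e_t=\sum_{u=0}^tS(u)a_{t-u}+\eta_t,\qquad \eta_t=\sum_{i:\,t_i\le t}\big(\mathbf 1\{D_i>t-t_i\}-S(t-t_i)\big).
$$

The terms of $\eta_t$ are martingale differences in $i$. Hence $\mathbb E\eta_t^2\le\sum_uS(u)\,\mathbb Ea_{t-u}\le N\mu$.

The series $\sum_uS(u)\zeta^u=(1-\mathbb E\zeta^D)/(1-\zeta)$ equals $\mu$ at $\zeta=1$. By aperiodicity it has no zero in the closed unit disk. Its reciprocal therefore has absolutely summable coefficients $\gamma_u$, with $\sum_u\gamma_u=1/\mu$. Inverting the convolution gives

$$
a_t-\frac N\mu=-\sum_{u=0}^t\gamma_u(e_{t-u}+\eta_{t-u})-N\sum_{u>t}\gamma_u .
$$

Thus $\langle|a_t-N/\mu|\rangle\le(k+\sqrt{N\mu})\sum_u|\gamma_u|$. ∎

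### A.3 Proof of Lemma 4.2

We may assume $k\le\sqrt N$, since otherwise (3) is immediate.

Give each admitted request the lowest unused label in $\{1,\dots,N\}$. It keeps the label until completion, even if it migrates. The label is chosen before the request is seen, so we may generate requests from independent i.i.d. streams, one per label. Let $\mathcal F_t$ be the history before step $t$, including the lengths of all requests already admitted.

Since $(P,D)$ is not constant, there is a fixed $H$ such that the total load of the first $H$ tokens of a fresh stream has variance $\sigma^2>0$. Indeed, take $H=1$ if $P$ is not constant. Otherwise take $H$ to be one more than the least possible value of $D$.

**Comparison with uninterrupted work.** At the start of step $t$, take the next $H$ tokens of every label, beginning with those of its resident request. Let $U_t$ be their total load.

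The tokens emitted in steps $t,\dots,t+H-1$ are among these, and exactly $\sum_{u<H}(N-N_{t+u})$ are left out. A token of a request with $\Lambda\le y$ has load at most $y$. A resident with $\Lambda>y$ contributes at most $H\Lambda$ to $U_t$. Each label also involves at most $H$ fresh requests, each with work at most $\Lambda^2$. By (2) and Lemma 4.1(a,b),

$$
\langle(U_t-HN\theta)_+\rangle\le C\big(ky+N\Psi(y)\big),\qquad \langle(HN\theta-U_t)_+\rangle\le H\theta k. \tag{4}
$$

**A downward deviation.** Let $J_t\in\mathcal F_t$ be the event that at least $N/(2\mu)$ labels are unused at the start of step $t$. By Lemma 4.1(c), $\langle\mathbf 1_{J_t^c}\rangle\le C/\sqrt N$. We claim that on $J_t$,

$$
\mathbb P\big(U_t\le\mathbb E[U_t\mid\mathcal F_t]-2\lambda\sqrt N\ \big|\ \mathcal F_t\big)\ge e^{-C\lambda^2}. \tag{5}
$$

Given $\mathcal F_t$, the contributions of the labels are independent and have variances at most $C$. By Chebyshev's inequality, the centered contribution of the occupied labels is at most $C_1\sqrt N$ with probability at least $1/2$.

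Split the unused labels into $j=\lceil C_2\lambda^2\rceil$ groups, each of size at least $N/(4\mu j)\ge c\sqrt N$. By the central limit theorem, each group falls at least one standard deviation below its mean with probability at least $1/7$. If all groups do so, their centered total is at most $-\sigma\sqrt{Nj/(4\mu)}$. For $C_2$ large this is at most $-(2\lambda+C_1)\sqrt N$. The combined event has probability at least $7^{-j}/2$, which proves (5).

**Conclusion.** On $J_t$, either $\mathbb E[U_t\mid\mathcal F_t]\ge HN\theta+\lambda\sqrt N$, or (5) gives $U_t\le HN\theta-\sqrt N$ with conditional probability at least $e^{-C\lambda^2}$. In both cases,

$$
\sqrt N\,\mathbf 1_{J_t}\le\lambda^{-1}\,\mathbb E[(U_t-HN\theta)_+\mid\mathcal F_t]+e^{C\lambda^2}\,\mathbb E[(HN\theta-U_t)_+\mid\mathcal F_t].
$$

Averaging and applying (4) proves (3). ∎

### A.4 Proof of Lemma 4.3

We treat both parts together, setting $\alpha=4$ and $z=\infty$ in part (b). Let $b_n=n^{2/\alpha}$, and note that $Q\ge b_N$. Let $\xi_i=V_i-\theta D_i$, which has mean zero.

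**Step 1: excess work arrives with constant probability.** There is $p_0>0$ such that, for all large $n$,

$$
\mathbb P\big(\xi_1+\dots+\xi_j\ge b_n\ \text{ for all } n/(2\mu)\le j\le n\big)\ge p_0. \tag{6}
$$

In part (b), $\xi$ has finite positive variance, and (6) follows from Donsker's theorem.

In part (a), $|\xi|\le C\Lambda^2$, and $\xi\ge D^2/4$ when $D$ is large. Both $\mathbb P(|\xi|>x)$ and $\mathbb P(\xi>x)$ therefore have order $x^{-\alpha/2}$. Truncation at $b_n$ and Doob's inequality give

$$
\mathbb E\max_{j\le n}|\xi_1+\dots+\xi_j|\le2\sqrt{n\,\mathbb E[\xi^2;|\xi|\le b_n]}+2n\,\mathbb E[|\xi|;|\xi|>b_n]\le Cb_n .
$$

Choose a constant $M$ so that this maximum is at most $Mb_n$ with probability at least $1/2$.

For each $i\le n/(2\mu)$, consider the event that $\xi_i>(2M+1)b_n$ and all partial sums up to $n$, with term $i$ omitted, lie in $[-Mb_n,Mb_n]$. It has probability at least $c/n$ and implies the event in (6). These events are disjoint, because on the $i$th one every other term is at most $2Mb_n$. This proves (6).

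**Step 2: a work identity.** Use the shadow system of Appendix A.2, and define

$$
\rho_i(u)=\sum_{j=u}^{D_i-1}(P_i+j-\theta),\qquad R_t=\sum_{i:\,t_i<t}\rho_i(t-t_i),\qquad L_t=\sum_{u<t}(T_u^\circ-T_u)\ge0 .
$$

Let $\Xi_t$ be the sum of $\xi_i$ over the requests admitted in $[t,t+H)$. The sum of $T_u^\circ-\theta N_u^\circ$ over this window equals $\Xi_t+R_t-R_{t+H}$. Consequently

$$
\sum_{u=t}^{t+H-1}\big[(T_u-N\theta)_++\theta e_u\big]\ \ge\ \Xi_t+R_t-R_{t+H}-L_{t+H}. \tag{7}
$$

The left side is nonnegative and has average at most $2\theta kH$.

Both $R_t$ and $L_t$ are sums of contributions from resident requests. Let $R_t^z$ and $L_t^z$ be the parts contributed by requests with $\Lambda\le z$.

**Step 3: the boundary terms are small.** Put $\bar\rho(u)=\mathbb E[\rho(u);\Lambda\le z]$ and $\bar R=(N/\mu)\sum_{u\ge1}\bar\rho(u)$. Since $|\rho(u)|\le C\Lambda^2\mathbf 1\{u<D\}$,

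$$
\sum_u|\bar\rho(u)|\le CM_3(z),\qquad \sum_u\mathbb E[\rho(u)^2;\Lambda\le z]\le CM_5(z).
$$

The difference $R_t^z-\sum_{u=1}^t\bar\rho(u)a_{t-u}$ is a sum of martingale differences in $i$, with second moment at most $CNM_5(z)$. Lemma 4.1(c) now gives

$$
\langle|R^z-\bar R|\rangle\le C(k+\sqrt N)M_3(z)+C\sqrt{NM_5(z)}\le CQ .
$$

For the last inequality in part (a), note that $NM_5(z)\le CNz^{5-\alpha}\le Cz^4$.

Next consider $L^z$. A deferral delays each remaining token of its request by one step, so it adds at most the request's remaining work to any time sum of $L^z$. Hence $\langle L^z\rangle$ is at most the average total remaining work of the deferred requests with $\Lambda\le z$. On average at most $k$ requests are deferred per step, and remaining work is at most $\Lambda^2$. By Lemma 4.1(a),

$$
\langle L^z\rangle\le ky^2+sN\,\mathbb E[\Lambda^3;y<\Lambda\le z].
$$

In part (b) we use a sharper estimate. Given a blind policy's information and decisions, the remaining length of a resident is geometric. If it has emitted $j$ tokens, its conditional expected remaining work is $\mu(P+j)+\mu(\mu-1)\le\mu^2\Lambda$. Thus $\langle L\rangle\le\mu^2(ky+sN\Psi(y))$, which is $O(k\log N)$ for $y=C\log N$.

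In both parts, therefore, $\langle L^z\rangle+\langle|R^z-\bar R|\rangle\le C_0Q$ for a constant $C_0$.

**Step 4: choice of the window.** In part (a), take $A$ so large that $sN\,\mathbb E[D;\Lambda>z]\le p_0/12$. Let $H$ be the least positive integer with $b:=b_{HN}\ge12C_0Q/p_0$. Since $Q\ge b_N$, we have $HN\le CQ^{\alpha/2}$.

The requests not admitted before step $t$ form a fresh i.i.d. sequence. With probability at least $p_0$ they satisfy the event in (6) for $n=HN$. We discard three exceptional events, whose probabilities we bound on average over $t$.

- Fewer than $HN/(2\mu)$ requests are admitted in the window. By Lemma 4.1(c), this has probability $o(1)$.
- A request with $\Lambda>z$ is resident at step $t$ or $t+H$. By Lemma 4.1(a), this has probability at most $p_0/6$.
- $|R_t^z-\bar R|+|R_{t+H}^z-\bar R|+L_{t+H}^z>b/2$. By Markov's inequality, this has probability at most $4C_0Q/b\le p_0/3$.

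At most $HN$ requests are admitted in the window. So the right side of (7) is at least $b/2$ with average probability at least $p_0/3$. It follows that $2\theta kH\ge p_0b/6$, and

$$
k\ge cN(HN)^{2/\alpha-1}\ge cNQ^{1-\alpha/2}. \qquad ∎
$$

### A.5 Proof of Proposition 4.4

Put $g=(c_1+2)y$. In all four cases $y\to\infty$, $\ell\ge\max(g,\theta)$, and $\mathbb P(\text{eligible},\,D\ge y+h)\ge cq$. Since $r$ is fixed, it suffices to analyze one worker.

**Step 1: feasibility.** The tent function in $\psi$ has height $h/2$ and changes by at most 1 per step. Hence, if $|x'-x|\le2/h$,

$$
0\le\psi(w+1,x')-\psi(w,x)\le1/m,
$$

and the difference is zero unless $y\le w<y+h$.

A request therefore emits zero or one token per step. It is deferred at most once in any $m$ consecutive steps and never in its first $m$ steps. Its residence time is thus at most $mD/(m-1)\le sD$. Also $\psi\le h/(2m)$, so $d(D',x)=D$ for every $x$, and the request has finished when its slot is refilled.

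The slots run independent renewal processes with cycle length $D'\le2D$, whatever the control does. For large $y$ the cycle length is aperiodic, since $D'=D$ when $D\le y$. Its mean is $\mu'=\mu+qh/(2m)$.

The average number of slots that emit no token is $B(1-\mu/\mu')\le k$. The average load of uncounted tokens is at most $B\Psi(\ell)$. Writing $\widetilde T_t$ for the counted load and $o_t=(\widetilde T_t-B\theta)_+$, we obtain

$$
\Delta\le C\big(k+B\Psi(\ell)+\langle o\rangle\big). \tag{8}
$$

**Step 2: the store.** Let $X_t$ be the counted load under the fixed schedule $x\equiv0$. Let $F_t(x)$ be the total load, over all slots, of the tokens $j$ with $d(w,x)\le j<d(w,0)$. Each such token has load in $[y,g]$. Neither $X_t$ nor the function $F_t$ depends on the control, and

$$
\widetilde T_t=X_t+F_t(x_t)-F_{t+1}(x_{t+1}). \tag{9}
$$

The function $F_t$ is a nondecreasing, right-continuous step function with $F_t(0)=0$. So the smallest feasible $x_{t+1}$ exists whenever a feasible value does. The marks are independent and continuous, so almost surely no two slots jump at the same $x$. Every jump is therefore at most $g$.

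We use $\mathbb E\lfloor a+\omega\rfloor=a$ and the fact that the tent function sums to $h^2/4$ over $w$. Keeping only eligible requests with $D\ge y+h$, we obtain in stationarity, for $0\le j<h$,

$$
\mathbb EF_t\big(\tfrac{j+1}h\big)-\mathbb EF_t\big(\tfrac jh\big)\ge\frac B{\mu'}\cdot cq\cdot y\cdot\frac h{16m}\ge2G,\qquad G:=c_2ky,
$$

for a constant $c_2>0$. Put $K=Gh$.

Let $\mathcal E_t$ be the event that, for every $0\le j<h$, each of

$$
F_{t+1}\big(\tfrac{j+1}h\big)-F_t\big(\tfrac jh\big),\qquad F_t\big(\tfrac{j+1}h\big)-F_{t+1}\big(\tfrac jh\big),\qquad F_{t+1}\big(\tfrac{j+1}h\big)-F_{t+1}\big(\tfrac jh\big)
$$

is at least $G$. In stationarity each expression is a sum of $B$ i.i.d. slot terms with total mean at least $2G$.

In the first two expressions, a term is the difference between the slot's one-step loads under two feasible schedules. In the third it is the load of at most one token. A term vanishes unless its request is eligible, has $D>y$, and has age in the band, which has probability at most $qh$. Each term is thus at most $g$ in absolute value, and the total variance is at most $kg^2$. Bernstein's inequality gives $\mathbb P(\mathcal E_t^c)\le6he^{-ck}$.

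Every subinterval of $[0,1]$ of length $2/h$ contains two consecutive grid points. By monotonicity, on $\mathcal E_t$ and for all arguments in $[0,1]$,

$$
F_{t+1}(x+2/h)-F_t(x)\ge G,\qquad F_t(x)-F_{t+1}(x-2/h)\ge G,\qquad F_{t+1}(1)\ge K. \tag{10}
$$

**Step 3: overflow and idle time.** Define

$$
L_t=F_t(x_t),\qquad \iota_t=(B\theta-\widetilde T_t)_+,\qquad \zeta_t=(|X_t-B\theta|-G)_++B\ell\,\mathbf 1_{\mathcal E_t^c}.
$$

We claim that

$$
L_{t+1}<K\ \Longrightarrow\ o_t\le\zeta_t,\qquad\qquad L_{t+1}>0\ \Longrightarrow\ \iota_t\le g+\zeta_t. \tag{11}
$$

Both implications are trivial off $\mathcal E_t$, so assume that $\mathcal E_t$ holds.

If $o_t>0$, then $x_{t+1}$ is the right endpoint of the allowed interval. When $L_{t+1}<K$ this endpoint is not 1, so it is $x_t+2/h$. Then (9) and (10) give $\widetilde T_t\le X_t-G$, which proves the first implication.

Now suppose $L_{t+1}>0$ and $\iota_t>0$. Then $x_{t+1}$ is positive and is the smallest feasible value. If it is not the left endpoint, the counted load just to its left exceeds $B\theta$, so $\iota_t\le g$. Otherwise $x_{t+1}=x_t-2/h$, and $\widetilde T_t\ge X_t+G$. This proves the second implication.

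Split the first $n$ steps into runs, starting a new run at each $t$ with $L_t=0$. In each run, let $J$ be the initial interval ending at the last step with $L_{t+1}\ge K$, if there is such a step. Outside these intervals $o_t\le\zeta_t$, and inside them $\iota_t\le g+\zeta_t$.

By (9), $o_t=X_t-B\theta+\iota_t+L_t-L_{t+1}$. Summing over each $J$ gives

$$
\sum_{t<n}o_t\le\sum_{t<n}(g+\zeta_t)+\sum_J\Big(\sum_{t\in J}(X_t-B\theta)-K\Big). \tag{12}
$$

**Step 4: the sum over intervals.** Let $\widetilde V\le\min(\Lambda,\ell)^2$ be the counted work of a request, and put $\tilde\theta=\mathbb E\widetilde V/\mu'$. The stationary mean of $X_t$ is $B\tilde\theta$, and

$$
0\le B\theta-B\tilde\theta\le\theta k+B\Psi(\ell). \tag{13}
$$

Let $\chi_t$ be the sum of $\widetilde V_i-\tilde\theta D_i'$ over the requests admitted at step $t$. These are martingale differences with $\mathbb E\chi_t^2\le CBM_4(\ell)$.

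For requests admitted before step $t$, let $\Phi_t'$ be their total remaining counted work under $x\equiv0$. Let $\Phi_t''$ be $\tilde\theta$ times their total remaining cycle length. With $\Phi=\Phi'-\Phi''$,

$$
X_t-B\tilde\theta=\chi_t+\Phi_t-\Phi_{t+1}.
$$

Let $\bar\Phi$ be the stationary mean of $\Phi$. The intervals $J$ are disjoint, so the last sum in (12) is at most

$$
\sum_J\Big(\sum_{t\in J}\chi_t-\frac K2\Big)+2\sum_{t\le n}\Big(|\Phi_t-\bar\Phi|-\frac K4\Big)_+ .
$$

To bound the first sum, let $Z_0=0$ and let $Z_{t+1}$ be the projection of $Z_t+\chi_t$ onto $[0,K/2]$. Put $o_t'=(Z_t+\chi_t-K/2)_+$. Every interval satisfies $\sum_{t\in J}\chi_t-K/2\le\sum_{t\in J}o_t'$. Moreover $(Z_t+\chi_t)^2\ge Z_{t+1}^2+Ko_t'$ and $\mathbb E[Z_t\chi_t]=0$. Telescoping gives $\langle o'\rangle\le CBM_4(\ell)/K$.

Combining these bounds with (8), and using stationary averaging,

$$
\Delta\le C\Big(k+y+B\Psi(\ell)+\frac{BM_4(\ell)}K+B\ell he^{-ck}+E_X+E_\Phi\Big), \tag{14}
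$$

where $E_X=\mathbb E(|X-B\theta|-G)_+$ and $E_\Phi=\mathbb E(|\Phi-\bar\Phi|-K/4)_+$ in stationarity.

**Step 5: evaluation.** In all four cases $k$ is at least a positive power of $B$, so $B\ell he^{-ck}=o(1)$. Also $B\Psi(\ell)=O(k)$. For geometric workloads this holds because $\ell=\log^2B$, and under a power law because $B\ell^{2-\alpha}=By^{1-\alpha}\asymp k$. The difference in (13) is therefore $o(G)$.

Since $\mathbb E\Lambda^3<\infty$, both $X$ and $\Phi''$ have variance $O(B)$. A slot contributes at most $\min(\Lambda,\ell)^2$ to $\Phi'$, and does so for at most $4\min(\Lambda,\ell)$ steps of a cycle. Hence $\operatorname{Var}\Phi'\le CBM_5(\ell)$.

We have two bounds on $E_X$:

$$
E_X\le CB/G,\qquad E_X\le C\sqrt B\exp\big(-c\min\{G^2/B,\ G/\ell\}\big). \tag{15}
$$

The first uses $(|v|-a)_+\le v^2/(4a)$. The second uses the Cauchy–Schwarz and Bernstein inequalities, and its constant $c$ does not depend on $A$. It remains to show that every term of (14) is $O(k)$.

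*Geometric workloads.* Here $y\asymp\log B$ and all moments of $\Lambda$ are finite. So $BM_4(\ell)/K$ and $E_\Phi$ are $O(B/K)$.

In the blind case, $G\asymp K\asymp\sqrt{B\log B}$, and the first bound in (15) suffices. In the clairvoyant case, $G\asymp A\sqrt{B\log\log B}$ and $K\asymp G\log B$, so $B/K=O(k)$. For $A$ large, the second bound in (15) gives $E_X=O(\sqrt B/\log B)$.

*Power laws.* Here $k\asymp By^{1-\alpha}$, $G\asymp ky$ and $K\asymp ky^2$, with constants independent of $A$.

If $\alpha\ge4$, then

$$
k\asymp B^{\frac{\alpha-3}{2\alpha-4}}(A^2\log B)^{\frac{\alpha-1}{2\alpha-4}},\qquad G^2\asymp A^2B\log B,\qquad K\asymp A^2y^{\alpha-1}\log B .
$$

We have $\ell^2\le y^{\alpha-1}$ and $M_4(\ell)=O(\log B)$. Since $kK\asymp G^2$, it follows that $BM_4(\ell)/K=O(k)$.

If $3<\alpha<4$, then $K\asymp A\ell^2$ and $k\asymp Ay^{2/(\alpha-2)}=\Theta(B^{2/(\alpha^2-3\alpha+4)})$. Thus $BM_4(\ell)/K=O(B\ell^{2-\alpha})=O(k)$. Also $G^2/B$ has order $B^{(\alpha-1)(4-\alpha)/(\alpha^2-3\alpha+4)}$, a positive power of $B$.

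In both ranges we therefore have

$$
y=O(k),\qquad K\ge cA\ell^2,\qquad G^2\ge cA^2B\log B,\qquad G/\ell=K/(y\ell)\ge cy^{1/(\alpha-2)} .
$$

For $A$ large, (15) gives $E_X=O(1)$.

Finally, split the threshold $K/4$ in $E_\Phi$ equally between $\Phi'$ and $\Phi''$. The contribution of $\Phi''$ is $O(B/K)=O(k)$. For $\Phi'$,

$$
\frac{\operatorname{Var}\Phi'}{K^2}\le\frac{CB\ell M_4(\ell)}{K^2}=O\Big(\frac{\ell k}K\Big)=O\big(y^{-(\alpha-3)/(\alpha-2)}\big)=O(B^{-\varepsilon}),
$$

where $\varepsilon>0$ depends only on $\alpha$.

Given a constant $A'$, choose $A$ so that $K/(8A')\ge\ell^2$. Bennett's inequality with $x=K/8$ and $b=K/(8A')$ gives

$$
\mathbb P(|\Phi'-\mathbb E\Phi'|\ge K/8)=O(B^{-\varepsilon A'}).
$$

Since $0\le\Phi'\le B\ell^2\le B^3$, the choice $A'=3/\varepsilon$ makes this contribution $O(1)$. Every term of (14) is now $O(k)$. ∎

### A.6 Proof of Theorem 4.5

**Upper bounds.** Proposition 4.4 covers geometric workloads and power laws with $\alpha>3$. For the remaining cases use the policy of [1], which is blind.

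Under that policy the stationary slot loads $Y_1,\dots,Y_B$ of a worker are i.i.d. with mean $\theta$, and $\mathbb P(Y>x)\le\mathbb E[D;\Lambda>x]/\mu$. For any $z$,

$$
\Delta\le\frac r\theta\,\mathbb E\Big|\sum_{b=1}^B(Y_b-\theta)\Big|\le C\sqrt{B\,\mathbb E[Y^2;Y\le z]}+CB\,\mathbb E[Y;Y>z].
$$

This is $O(\sqrt B)$ for bounded workloads. With $z=B^{1/(\alpha-1)}$, it is $O(B^{1/(\alpha-1)})$ for $2<\alpha<3$ and $O(\sqrt{B\log B})$ for $\alpha=3$. When $Y$ has finite variance, the central limit theorem also gives the entries $\Theta(\sqrt B)$ in the middle column of Table 1.

**Lower bounds.** Take $k=\max(1,r\Delta)$. In each case we may assume that $k$ is at most the claimed order, so $k=o(N)$. All cases except the blind geometric one allow clairvoyant policies.

*Bounded.* Apply (3) with $\lambda=1$ and $y$ an upper bound for $\Lambda$. This gives $k\ge c\sqrt N$.

*Geometric, clairvoyant.* Choose $y=C\log N$ with $N\Psi(y)\le1$, and choose $\lambda$ so that the exponential in (3) equals $\sqrt{\log N}$. Then $\lambda\asymp\sqrt{\log\log N}$, and (3) gives $k\ge c\sqrt{N\log\log N}/\log N$.

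*Geometric, blind.* Lemma 4.3(b) gives $k\sqrt N+k^2\log N\ge cN$. Hence $k\ge c\sqrt{N/\log N}$.

*Power law, $\alpha\ge4$.* Choose $\lambda\asymp\sqrt{\log N}$ so that the exponential in (3) equals $N^{1/(4\alpha)}$. The last term of (3) is then $o(\sqrt N)$, by our assumption on $k$.

Take $y=A(N/\log N)^{1/(2\alpha-4)}$. Then $N\Psi(y)/\lambda\le CA^{2-\alpha}\sqrt N$, which is less than half the left side of (3) for $A$ large. Hence

$$
k\ge c\,\frac{\sqrt{N\log N}}y\ge cN^{\frac{\alpha-3}{2\alpha-4}}(\log N)^{\frac{\alpha-1}{2\alpha-4}} .
$$

*Power law, $3<\alpha<4$.* Apply Lemma 4.3(a) with $y=(N/k)^{1/(\alpha-1)}$. We have $M_3(z)=O(1)$ and

$$
Ny^{3-\alpha}=ky^2=N^{\frac2{\alpha-1}}k^{\frac{\alpha-3}{\alpha-1}} .
$$

This quantity dominates $k$, $\sqrt N$ and $z^2$ up to constants, so $Q=O(ky^2)$. The lemma gives

$$
k\ge cN^{\frac1{\alpha-1}}\,k^{-\frac{(\alpha-2)(\alpha-3)}{2(\alpha-1)}} .
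$$

Since $2(\alpha-1)+(\alpha-2)(\alpha-3)=\alpha^2-3\alpha+4$, we obtain $k\ge cN^{2/(\alpha^2-3\alpha+4)}$.

*Power law, $2<\alpha\le3$.* Apply Lemma 4.3(a) with $y=0$, so that $Q=O(z^2+NM_3(z))$. For $\alpha=3$ this is $O(N\log N)$, and $k\ge c\sqrt{N/\log N}$. For $\alpha<3$ it is $O(z^2)$, and $k\ge cNz^{2-\alpha}\ge cN^{1/(\alpha-1)}$.

Each lower bound tends to infinity, so $k=r\Delta$ for large $B$. Since $N=rB$ with $r$ fixed, the theorem follows. ∎
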